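# A SHORT PROOF OF THE ZERO CHARACTERIZATION OF PRODUCT-SPHERICAL SHAPE DISSIMILARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trajectories on spheres cannot be centered and rescaled by vector-space operations. The product-spherical shape dissimilarity (PSSD) of Anonymous (2026) uses rotations instead, and its main theorem states that it vanishes exactly when two trajectories agree up to spherical scaling and reference-based translation. We give a simpler, self-contained proof. One added coordinate turns the three-branch definition of PSSD into the distance between two unit vectors. One closed formula for the spherical difference shows that it is both continuous and rotation equivariant. The argument covers Euclidean space, spheres of any dimension, and their products at once. We also identify the bound on the scale factor that makes the pointwise form of the theorem an equivalence.

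## 1 INTRODUCTION

Directions, compositions, and probability densities can all be represented by unit vectors, so their evolution in time traces a curve on a sphere (Dai, 2022; Zhu & Müller, 2024). Several such quantities observed together trace a curve on a product of spheres. To compare these curves by shape, one needs a dissimilarity that ignores location and size and nothing else.

In Euclidean space, this is achieved by the angle between centered and normalized configurations (Kendall, 1984). On manifolds, Abuqrais & Pigoli (2024) define a correlation through logarithm maps at a common point. Soto et al. (2026) transport the logarithms from the two Fréchet means, and establish boundedness and scale invariance of the resulting correlation. The work closest to ours is Anonymous (2026), hereafter *the source paper*. It builds PSSD from the spherical difference of Zhu & Müller (2024) and characterizes its zeros in Theorems 1 and 2. Its proof, the only earlier one known to us, separates the degenerate cases, obtains equality almost everywhere in an operator-valued $L^2$ space, and appeals to continuity. It also relies on a Rodrigues-formula computation and a separate equivariance argument.

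We instead represent a trajectory $f$ by a continuous function $X_f$ and send it to a unit vector $\Phi(X_f)$, even when $X_f=0$. The proof is then the chain

$$D(f,g)=0\iff \Phi(X_f)=\Phi(X_g)\iff X_f=aX_g\ \text{ for some }a>0 .$$

**Contributions.** The measure and its zero characterization belong to the source paper. We add the following.

- We prove its Theorems 1 and 2 by one argument that uses none of its lemmas and proves the continuity it asserts.
- We determine exactly when the pointwise scaling identity is equivalent to $X_f=aX_g$.
- We show that PSSD is a metric on shapes, and we verify its invariance when centers are recomputed after scaling.

The source paper's results on rotation alignment and smoothing are separate from this theorem and are not treated here.

## 2 PRELIMINARY ON EUCLIDEAN ANGLES

The source paper's Euclidean, spherical, and product-spherical dissimilarities are instances of one definition.

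**Definition 1.** *For $X,Y$ in a real inner product space $V$, not necessarily complete, let*

$$\angle(X,Y)=\begin{cases}0,& X=Y=0,\\ \pi/2,&\text{exactly one of }X,Y\text{ is }0,\\ \arccos\dfrac{\langle X,Y\rangle}{\|X\|\,\|Y\|},&\text{otherwise.}\end{cases}$$

We give the zero vector a direction of its own by defining $\Phi:V\to V\oplus\mathbb R$ as

$$\Phi(X)=(X/\|X\|,\,0)\quad\text{for }X\ne0,\qquad \Phi(0)=(0,1).$$

This is normalization followed by the lift $x\mapsto(x,\sqrt{1-\|x\|^2})$ used in inner product search (Neyshabur & Srebro, 2015). The next result is proved in Appendix D.

**Proposition 1.** *For all $X,Y\in V$, we have $\cos\angle(X,Y)=\langle\Phi(X),\Phi(Y)\rangle$. Moreover, $\angle(X,Y)=0$ if and only if $X=aY$ for some $a>0$.*

We use $V=C([0,1],E)$, the continuous functions into an inner product space $E$, with $\langle X,Y\rangle=\int_0^1\langle X(u),Y(u)\rangle_E\,du$. This is an inner product because a nonnegative continuous function with zero integral vanishes. Equality in $V$ is equality at every $u$.

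For example, take $E=\mathbb R^m$, $X=f-\int f$, and $Y=g-\int g$. Proposition 1 then says that continuous Euclidean trajectories have zero shape dissimilarity exactly when $f=ag+b$ for some $a>0$ and $b\in\mathbb R^m$.

## 3 ZEROS OF THE SPHERICAL SHAPE DISSIMILARITY

Let $\mathcal S$ be the unit sphere of a real separable Hilbert space $\mathcal H$, of finite or infinite dimension, with distance $d(p,x)=\arccos\langle p,x\rangle$. Let $\mathcal C(\mathcal H)$ be the space of Hilbert–Schmidt operators. Write $(x\otimes p)z=\langle p,z\rangle x$ and $x\wedge p=x\otimes p-p\otimes x$. We denote the operator exponential by $\mathrm{Exp}$. It takes skew-symmetric operators to orthogonal ones.

### 3.1 Trajectories on a Sphere

Fix $p\in\mathcal S$. Every $x\in\mathcal S\setminus\{-p\}$ has unique polar coordinates $(\theta,\zeta)$ about $p$. Here $\theta=d(p,x)<\pi$, and $\zeta$ is a unit vector orthogonal to $p$, except that $\zeta=0$ when $x=p$. In these coordinates, the point and its spherical difference from $p$ are

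$$x=\cos\theta\,p+\sin\theta\,\zeta,\qquad x\ominus p:=\theta\,\zeta\wedge p. \tag{1}$$

Put $\kappa(\theta)=\theta/\sin\theta$ and $\kappa(0)=1$, so that $\kappa$ is continuous on $[0,\pi)$. We need two formulas, derived in Appendix B:

$$x\ominus p=\kappa(d(p,x))\;x\wedge p, \tag{2}$$

$$\mathrm{Exp}\big(t(x\ominus p)\big)\,p=\cos(t\theta)\,p+\sin(t\theta)\,\zeta,\qquad t\in\mathbb R. \tag{3}$$

They are operator versions of the standard formulas for the logarithm and exponential maps of the sphere (see, e.g., Dai, 2022, Section 2). At $t=1$, formula (3) reads $\mathrm{Exp}(x\ominus p)p=x$.

Fix a reference point $\mu\in\mathcal S$. Let $f:[0,1]\to\mathcal S$ be continuous with Fréchet center $\bar f$, a fixed minimizer of $q\mapsto\int_0^1d^2(q,f(u))\,du$. Call $f$ *admissible* if

$$\bar f\neq-\mu\qquad\text{and}\qquad r(f):=\max_u d(\bar f,f(u))<\pi .$$

This says only that the differences used to construct the measure are defined. Appendix C checks that it covers the setting of the source paper.

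For $\eta\ne-\mu$, the rotation $R_\eta=\mathrm{Exp}(\mu\ominus\eta)$ takes $\eta$ to $\mu$. Set $f^\mu=R_{\bar f}f$ and

$$X_f(u):=R_{\bar f}\,\{f(u)\ominus\bar f\}\,R_{\bar f}^{-1}=f^\mu(u)\ominus\mu . \tag{4}$$

The second equality follows from (2), because an orthogonal $Q$ preserves $d$ and satisfies $Q(x\wedge p)Q^{-1}=Qx\wedge Qp$. The source paper writes $f_{\mathrm S}^{c,\mu}$ for $X_f$.

**Definition 2.** *The spherical shape dissimilarity is $D(f,g)=\angle(X_f,X_g)$, computed with the inner product $\int_0^1\langle\cdot,\cdot\rangle_{\mathcal C(\mathcal H)}\,du$.*

**Theorem 1.** *For admissible $f,g:[0,1]\to\mathcal S$, we have $D(f,g)=0$ if and only if there is $a>0$ with $X_f(u)=aX_g(u)$ for all $u\in[0,1]$. For each $a>0$, this identity holds if and only if $a\,r(g)<\pi$ and*

$$f^\mu(u)=\mathrm{Exp}\big(a\{g^\mu(u)\ominus\mu\}\big)\,\mu,\qquad u\in[0,1]. \tag{5}$$

The source paper derives (5) from $D(f,g)=0$. In that direction, the bound $a\,r(g)<\pi$ is an additional conclusion. In the reverse direction it cannot be omitted, as Appendix E shows.

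### 3.2 Trajectories on a Product Sphere

Now let $f=(f_1,\dots,f_L):[0,1]\to\mathcal S\times\dots\times\mathcal S$ and $\mu=(\mu_1,\dots,\mu_L)$. The squared product distance is a sum over components, so centers are computed componentwise. Call $f$ admissible if each $f_l$ is admissible for $\mu_l$, and put

$$X_f=(X_{f_1},\dots,X_{f_L}),\qquad r(f)=\max_l r(f_l).$$

The operations $\ominus$, $\mathrm{Exp}$, and $R_\eta$ act componentwise.

**Definition 3.** *The PSSD is $D(f,g)=\angle(X_f,X_g)$, computed with the inner product $\int_0^1\sum_{l=1}^L\langle\cdot,\cdot\rangle_{\mathcal C(\mathcal H)}\,du$.*

The main theorem, proved in Appendix D, contains Theorem 1 as the case $L=1$.

**Theorem 2.** *Let $f,g$ be admissible trajectories on the product sphere.*

*(i) $D(f,g)=0$ if and only if there is $a>0$ with $X_f(u)=aX_g(u)$ for all $u\in[0,1]$. In that case, $D(f,h)=D(g,h)$ for every admissible $h$.*

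*(ii) For each $a>0$, we have $X_f=aX_g$ if and only if $a\,r(g)<\pi$ and (5) holds in every component.*

Since $\mathrm{Exp}$ commutes with conjugation, (4) allows us to rewrite (5) as

$$f=R_{\bar f}^{-1}R_{\bar g}\,\delta_ag,\qquad\text{where }\ \delta_ag(u)=\mathrm{Exp}\big(a\{g(u)\ominus\bar g\}\big)\,\bar g. \tag{6}$$

Here $\delta_a$ scales all components by one common factor, and $R_{\bar f}^{-1}R_{\bar g}$ is the source paper's $\mu$-reference translation from $\bar g$ to $\bar f$. Theorem 2 thus gives invariance under these two operations.

## 4 EXTENSIONS OF THE CHARACTERIZATION

### 4.1 A Metric on Shapes

By Proposition 1, $D(f,g)$ is the great-circle distance between $\Phi(X_f)$ and $\Phi(X_g)$. It therefore satisfies the triangle inequality, constant trajectories included. It becomes a metric once trajectories with positively proportional representations are identified.

### 4.2 Invariance with Recomputed Centers

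Theorem 2, like the original, compares trajectories whose centers are given. If a new trajectory is produced by scaling and translating $g$, one may also ask whether its center lies where expected. The next result answers this further question and is not used to prove Theorem 2. Its proof is in Appendix E.

**Proposition 2.** *Let $g$ be admissible, let $\eta_l\neq-\mu_l$ for all $l$, and let $a>0$ satisfy $a\,r(g)<\pi/2$. Then $f=R_\eta^{-1}R_{\bar g}\,\delta_ag$ has the unique center $\eta$, is admissible, and satisfies $X_f=aX_g$. Moreover, every admissible trajectory satisfying Assumption A1 in Appendix C has $r<\pi/2$.*

Under Assumption A1, this covers every translation and every contraction. It also covers every pair with $D(f,g)=0$, since then $a\,r(g)=r(f)<\pi/2$.

## 5 COMPARISON WITH THE ORIGINAL PROOF

Table 1 compares our argument with Appendices B and H of the source paper.

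Table 1: Steps in the two proofs.

| Step | Source paper | This paper |
|---|---|---|
| Euclidean, spherical, and product cases | Three proofs | Proposition 1 |
| Zero norms | Case analysis in the proofs | Built into $\Phi$ |
| Two directions of the zero characterization | Argued separately | One chain of equivalences |
| Equality at every $u$ | Upgraded from almost everywhere | Equality in $V$ |
| Continuity of $X_f$ | Asserted | Formula (2) |
| Rotation equivariance | Tracking the Gram–Schmidt frame | Formula (2) |
| $\mathrm{Exp}(x\ominus p)p=x$ | Rodrigues expansion | Euler's formula |

The original proof is already short. Both proofs use the classical identity $\|F-G\|^2=2-2\langle F,G\rangle$ for unit vectors, which gives the equality case of the Cauchy–Schwarz inequality (see, e.g., Aldaz, 2009). That equality case is itself a special case of the theorem (Appendix E). The simplification lies in the steps around it.

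## 6 CONCLUSION

PSSD is the distance between two unit vectors, and these coincide exactly when the trajectories have positively proportional representations. Formulas (2) and (3) supply all the spherical geometry needed to turn this observation into the full characterization.

## A APPENDIX SUMMARY

Appendix B derives (2) and (3), Appendix C discusses the assumptions, and Appendix D proves Proposition 1 and Theorems 1 and 2. Appendix E contains additional results on which those proofs do not depend.

## B DERIVATION FOR THE SPHERICAL DIFFERENCE

Both formulas are immediate for $x=p$, so let $x\ne p$. Since $p\wedge p=0$, (1) gives $x\wedge p=\sin\theta\;\zeta\wedge p$, which proves (2). The operator $\zeta\wedge p$ sends $p$ to $\zeta$ and $\zeta$ to $-p$. On their span it is therefore multiplication by $i$, and (3) is Euler's formula.

## C ASSUMPTIONS

The source paper states its theorems for continuous trajectories. It needs $\bar f_l\ne-\mu_l$ to define its alignment rotations, and it imposes the following condition.

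**Assumption A1.** *For all $l$ and all $u,v\in[0,1]$, $d(f_l(u),f_l(v))\le\pi/2$.*

A distribution on $\mathcal S$ whose support has diameter at most $\pi/2$ has a unique Fréchet mean (Dai, 2022, Theorem 3.1). As in the source paper, this fact serves only to make $\bar f$ well defined.

Such trajectories are admissible. Indeed, suppose $f_l(v)=-\bar f_l$. Then $d(f_l(v),f_l(u))\le\pi/2\le d(\bar f_l,f_l(u))$ for all $u$, with strict inequalities near $v$. This contradicts the minimality of $\bar f_l$.

## D PROOFS OF MAIN RESULTS

*Proof of Proposition 1.* In the three lines of Definition 1, $\langle\Phi(X),\Phi(Y)\rangle$ equals $1$, $0$, and $\langle X,Y\rangle/(\|X\|\|Y\|)$, respectively. This is the first claim. Since $\Phi$ takes unit values,

$$\|\Phi(X)-\Phi(Y)\|^2=2-2\cos\angle(X,Y).$$

The angle lies in $[0,\pi]$, so it vanishes exactly when $\Phi(X)=\Phi(Y)$. The fibers of $\Phi$ are $\{0\}$ and the open rays, that is, the sets $\{aY:a>0\}$ for $Y\in V$. □

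*Proof of Theorems 1 and 2.* It suffices to prove the two parts of Theorem 2.

**Part I.** We have $\|x\otimes p\|_{\mathcal C(\mathcal H)}=\|x\|\|p\|$, so (2) shows that $x\mapsto x\ominus p$ is continuous away from $-p$. Hence $X_f$ and $X_g$ belong to $V=C([0,1],\mathcal C(\mathcal H)^L)$, and the equivalence in (i) is Proposition 1. If $X_f=aX_g$, then $\Phi(X_f)=\Phi(X_g)$, so $D(f,h)=D(g,h)$.

**Part II.** Suppose $X_f=aX_g$. Applying $A\mapsto\mathrm{Exp}(A)\mu$ to both sides gives (5), by (3) and (4). Since $\|(x\ominus p)p\|=d(p,x)$, we also have $a\,r(g)=r(f)<\pi$.

Conversely, suppose (5) holds and $a\,r(g)<\pi$. Let $(\theta,\zeta)$ be the polar coordinates of $g_l^\mu(u)$ about $\mu_l$. By (3) and $a\theta<\pi$, those of $f_l^\mu(u)$ are $(a\theta,\zeta)$. Then (1) and (4) give $X_{f_l}(u)=aX_{g_l}(u)$. □

## E ADDITIONAL RESULTS

### E.1 Proof of Proposition 2

We use the first-order condition for a center (Karcher, 1977), derived below, and the convexity of $\arccos^2$, which Eltzner (2019) also applies to Fréchet means. Dai (2022, Theorem 3.1) gives an almost-sure version of the last assertion of the proposition.

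Work in one component. Put $c=\bar g$, and let $(\theta(u),\zeta(u))$ be the polar coordinates of $g(u)$ about $c$. The function $\varphi=\arccos^2$ is continuous on $[-1,1]$ and $C^1$ on $(-1,1]$, with $\varphi'(\cos\theta)=-2\kappa(\theta)$. It is convex because $\kappa$ is increasing.

Since $r(g)<\pi$, we may differentiate $q\mapsto\int\varphi(\langle q,g\rangle)\,du$ under the integral along great circles through its minimizer $c$. This gives $\int\langle z,\theta\zeta\rangle\,du=0$ for all $z\perp c$, and hence for all $z\in\mathcal H$. By (3), whenever $a\,r(g)<\pi$,

$$\int_0^1\kappa(a\theta)\,\langle z,\delta_ag\rangle\,du=\lambda_a\langle z,c\rangle,\qquad \lambda_a=\int_0^1\kappa(a\theta)\cos(a\theta)\,du. \tag{7}$$

**Part I.** If $a\,r(g)<\pi/2$, then $\lambda_a>0$. For $q\in\mathcal S$, the tangent-line inequality for $\varphi$ and (7) with $z=q-c$ give

$$\int_0^1\{d^2(q,\delta_ag)-d^2(c,\delta_ag)\}\,du\ \ge\ -2\int_0^1\kappa(a\theta)\langle q-c,\delta_ag\rangle\,du=2\lambda_a(1-\langle q,c\rangle).$$

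So $c$ is the unique center of $\delta_ag$. The isometry $R_\eta^{-1}R_c$ carries it to $\eta$, which is therefore the unique center of $f$. Since $r(f)=a\,r(g)$, the trajectory $f$ is admissible. Theorem 2(ii) and (6) now give $X_f=aX_g$.

**Part II.** Under Assumption A1, take $a=1$ and $z=g(v)$ in (7). The integrand on the left is continuous, nonnegative, and positive at $u=v$. Thus $\lambda_1\langle g(v),c\rangle>0$ for every $v$, and all the numbers $\langle g(v),c\rangle$ have the same strict sign. If they were negative, $-c$ would be closer than $c$ to every $g(v)$. They are therefore positive, so $r(g)<\pi/2$. □

### E.2 Two Examples

Suppose $x$ and $x'$ are at distance $2\rho<\pi$ and have midpoint $\mu$. The triangle inequality gives $d^2(q,x)+d^2(q,x')\ge2\rho^2$, with equality only at $q=\mu$. This identifies the centers in both examples.

**The bound on the scale factor is needed.** In $\mathbb R^3$, let $\mu=(0,0,1)$ and $\zeta(u)=(\cos2\pi u,\sin2\pi u,0)$, and set

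$$g=\cos\tfrac\pi8\,\mu+\sin\tfrac\pi8\,\zeta,\qquad f=\cos\tfrac\pi8\,\mu-\sin\tfrac\pi8\,\zeta .$$

Both satisfy Assumption A1, and pairing $u$ with $u+\frac12$ shows that both have center $\mu$. By (3), identity (5) holds with $a=15$. Yet $X_f=-X_g\neq0$, so $D(f,g)=\pi$. Thus (5) alone does not imply $D(f,g)=0$, and invariance under $\delta_a$ cannot hold for every $a>0$.

**The theorem contains the Cauchy–Schwarz equality case.** For a unit vector $v\perp\mu$, let $f_v(u)=\cos(u-\frac12)\,\mu+\sin(u-\frac12)\,v$. Pairing $u$ with $1-u$ shows that its center is $\mu$, so $X_{f_v}(u)=(u-\frac12)\,v\wedge\mu$. For a second unit vector $w\perp\mu$, we have $\langle v\wedge\mu,w\wedge\mu\rangle=2\langle v,w\rangle$, and hence $D(f_v,f_w)=\arccos\langle v,w\rangle$. For these trajectories, Theorem 1 says that $\langle v,w\rangle=1$ if and only if $v=w$.
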